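# Faster Local Search for Steiner Trees in Graphs: Four Neighborhoods in Linear Time for Integer Costs, and Key-Vertex Insertion in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uchoa and Werneck showed that four neighborhoods for the Steiner problem in graphs can be evaluated in $O(m\log n)$ time: vertex insertion, vertex elimination, key-path exchange, and key-vertex elimination. We evaluate all four in $O(m)$ time for integer costs on a word RAM. With real costs, the first two take $O(m)$ time and the others $O(m(\log^* n)^2)$.

We then consider key-vertex insertion, which they left open and for which the standard method takes quadratic time on sparse graphs with many terminals. In $O(m^{3/2}\sqrt{\log n})$ time for integer costs (a factor $\log^* n$ more for real costs), we find a Steiner tree that costs no more than the best distance-network spanning tree obtainable by one insertion. This tree need not itself be a neighbor. An exponent below $3/2$ would refute the $k$-Cycle Hypothesis. All algorithms are deterministic.

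## 1 Introduction

An instance of the *Steiner problem in graphs* consists of a connected undirected graph $G=(V,E)$ with positive edge costs $c$, and a set $T\subseteq V$ of at least two *terminals*. A *solution* is a subtree of $G$ that contains $T$, and we seek a cheapest one. We write $n=|V|$ and $m=|E|$.

The problem is NP-hard, and some of its most successful heuristics rely on local search [17, 19]. Their basic step is to *evaluate* a neighborhood of the current solution $S$. As defined by Uchoa and Werneck [24], this means producing a solution cheaper than $S$, which may lie outside the neighborhood, or establishing that no neighbor is cheaper than $S$.

Uchoa and Werneck evaluate four neighborhoods in $O(m\log n)$ time. The only better bound we know for any of them is $O(m\,\alpha(m,n))$ for Steiner-vertex elimination, due to Nardelli, Proietti, and Widmayer [16]. A fifth neighborhood, key-vertex insertion, was left open in [24], and the later solver of Pajor, Uchoa, and Werneck [17] also does without it. We know of no earlier algorithm for it that is subquadratic on sparse graphs.

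This paper improves all five bounds.

| Neighborhood | Earlier bound | Integer costs | Real costs |
|---|---|---|---|
| Steiner-vertex insertion | $O(m\log n)$ | $O(m)$ | $O(m)$ |
| Steiner-vertex elimination | $O(m\,\alpha(m,n))$ | $O(m)$ | $O(m)$ |
| Key-path exchange | $O(m\log n)$ | $O(m)$ | $O(m(\log^*n)^2)$ |
| Key-vertex elimination | $O(m\log n)$ | $O(m)$ | $O(m(\log^*n)^2)$ |
| Key-vertex insertion | $O(\lvert T\rvert)$ shortest path trees | $O(m^{3/2}\sqrt{\log n})$ | $O(m^{3/2}\sqrt{\log n}\,\log^*n)$ |

Sections 2 and 3 cover the first four rows. They keep the structural ideas of [24], but replace its dynamic data structures with known offline algorithms. Section 4, on key-vertex insertion, contains the main new ideas. Its bound is an improvement when $|T|$ grows faster than $\sqrt{m\log n}$. Section 5 gives a reduction showing what a smaller exponent would imply. Our results are theoretical, and we report no experiments.

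*Integer costs* are integers that fit in a word of a word RAM with multiplication. *Real costs* may only be added, subtracted, and compared. Let $\sigma=1$ in the first case and $\sigma=(\log^*n)^2$ in the second. We use the following deterministic tools.

- **(F1)** A minimum spanning forest of a multigraph can be found in linear time. For integer costs this is due to Fredman and Willard [10]. For real costs it follows from recent work of Khanna, Putterman, and Song; see [11, Lemma 3.3].
- **(F2)** A shortest path tree of an undirected graph with $m$ edges can be found in $O(\sigma m)$ time. See Thorup [22] for integer costs and [11, Theorem 1] for real costs.
- **(F3)** After linear preprocessing of a rooted tree, nearest common ancestors and level ancestors can be found in constant time [5, 13].
- **(F4)** Given $q$ paths in a weighted tree with $N$ nodes, the costliest edge of each can be found in $O(N+q)$ total time [7, 12].
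- **(F5)** Given $q$ weighted paths in a tree with $N$ nodes, the cheapest path through each edge can be found in $O(N+q)$ total time. This is sensitivity analysis for tree edges, which Pettie [18, Section 2.2] reduces to (F1) on graphs of geometrically decreasing size.

Paths in (F4) and (F5) are given by their endpoints. Our integer bounds do not depend on the preprint [11].

We write $d(u,v)$ for the distance in $G$, and $\mathrm{mst}(H)$ for the cost of a minimum spanning tree (MST) of $H$. Any connected subgraph containing $T$ can be trimmed in linear time to a solution whose leaves are terminals, and we assume $S$ has this form.

## 2 Steiner Vertices

Let $V_S$ be the vertex set of $S$. In this section a neighbor of $S$ is an MST of the subgraph induced by $V_S$ with one nonterminal added or removed. We may assume that $S$ is an MST of $G[V_S]$, since otherwise (F1) improves it.

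**2.1 Steiner-Vertex Insertion.** To insert $v$, it suffices to compute an MST of $S$ together with the edges from $v$ to $V_S$. Spira and Pan [20] do this in time linear in the size of the tree, while [24] spends $O(\log n)$ time per new edge. We first shrink the tree separately for each $v$, using a standard compression (see, e.g., [4]).

Section 4 needs the same routine, so we describe it in general terms. Let $Y$ be a weighted tree. A *star* is a nonempty set of weighted edges from one new vertex to nodes of $Y$.

Given stars $L_1,\dots,L_s$, root $Y$ and use a single bucket sort to arrange the endpoints of every star in preorder. The *compressed tree* $Y_i$ consists of the endpoints of $L_i$ in $Y$ and the nearest common ancestors of consecutive endpoints. Each of these nodes is joined to its nearest proper ancestor among them. With (F3) and a stack, we build $Y_i$ in $O(|L_i|)$ time.

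The edges of $Y_i$ represent edge-disjoint paths of $Y$. We give each the cost of the costliest edge on its path, using one call to (F4) for all $i$ together. Finally, we compute an MST of each $Y_i+L_i$.

**Lemma 2.1.** *If $Y$ has $N$ nodes and the stars have $q$ edges in total, all values $\mathrm{mst}(Y+L_i)$ can be computed in $O(N+q)$ time.*

*Proof.* An edge of $Y$ outside the represented paths lies on no cycle of $Y+L_i$. A cycle that uses one edge of a represented path uses the entire path. Hence an MST omits at most one edge from each path, and an omitted edge is a costliest one on its path. Such choices correspond to spanning trees of $Y_i+L_i$ that omit the same total cost. Therefore
$$\mathrm{mst}(Y+L_i)-c(Y)=\mathrm{mst}(Y_i+L_i)-c(Y_i).$$
The right side takes $O(|L_i|)$ time to compute [20]. □

Each edge of $G$ belongs to the star of at most one vertex outside $S$. Taking $Y=S$ and then building the best neighbor, we obtain:

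**Theorem 2.1.** *Evaluating Steiner-vertex insertion takes $O(m)$ time.*

**2.2 Steiner-Vertex Elimination.** Some minimum spanning forest of $G[V_S\setminus\{v\}]$ contains all of $S-v$ [6], so we only have to reconnect the components of $S-v$. We borrow the division into horizontal and vertical edges from [24]. Instead of keeping vertical edges in heaps, we find all those we need with one call to (F5).

Let $Y$ be a rooted tree with a set of *links*, which are weighted pairs of nodes. For a node $x$, let $\Gamma(x)$ be the multigraph whose vertices are the components of $Y-x$ and whose edges are the links between different components. Links with $x$ as an endpoint are excluded. The component that contains a given node is found in constant time by (F3).

An edge of $\Gamma(x)$ is *horizontal* if it joins two child subtrees of $x$, and *vertical* otherwise. A link can be horizontal only at the nearest common ancestor of its endpoints, so we list all horizontal edges explicitly. The vertical edges leaving one child subtree are parallel in $\Gamma(x)$, and we need only the cheapest.

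To find it, consider a link whose endpoints have nearest common ancestor $z$. For each endpoint $p\ne z$, create a path from $p$ to the child of $z$ that is an ancestor of $p$. Give this path the weight of the link. Then apply (F5) to all these paths.

**Lemma 2.2.** *For a tree with $N$ nodes and $q$ links, minimum spanning forests of all graphs $\Gamma(x)$ can be computed in $O(N+q)$ time.*

*Proof.* Let $y$ be a child of $x$. A link is a vertical edge of $\Gamma(x)$ leaving the subtree of $y$ exactly when it has an endpoint $p$ in that subtree and $z$ is a proper ancestor of $x$. This happens exactly when a path created for the link contains the edge $(y,x)$. Thus (F5) returns the vertical edges we need. We keep at most $q$ horizontal and $N$ vertical edges overall, and apply (F1) to the disjoint union of the resulting graphs. □

Take $Y=S$, with the other edges of $G[V_S]$ as links. A nonterminal $v$ can be removed when $\Gamma(v)$ is connected, and the resulting neighbor costs $c(S-v)+\mathrm{mst}(\Gamma(v))$.

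**Theorem 2.2.** *Evaluating Steiner-vertex elimination takes $O(m)$ time.*

## 3 Key Vertices

A nonterminal of degree at least three in $S$ is a *key vertex*. The key vertices and the terminals form the set $C$ of *crucial vertices*, which cut $S$ into *key paths*. For $A\subseteq V$, the *distance network* $D(A)$ is the complete graph on $A$ with costs $d$. We write $\mu(A)=\mathrm{mst}(D(A))$. The key paths define a spanning tree of $D(C)$, so $\mu(C)\le c(S)$.

**3.1 Voronoi Diagrams.** A *Voronoi diagram* for a set $A$ of bases gives each vertex $y$ a nearest base $\mathit{base}(y)$ and the distance $\mathit{vdist}(y)$ to it. Each edge $(y,z)$ whose endpoints have different bases defines a link between those bases, of weight $\mathit{vdist}(y)+c(y,z)+\mathit{vdist}(z)$.

Mehlhorn [14] proved that an MST of these links is an MST of $D(A)$. Expanding its links into paths gives a tree in $G$ that contains $A$ and costs at most $\mu(A)$. This is the *distance network heuristic* (DNH). By (F1) and (F2), it takes $O(\sigma m)$ time.

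Both neighborhoods in this section delete part of $S$ and reconnect the rest. Let $\hat S$ be $S$ with a dummy node in the middle of every edge. The *piece* of a key path is the set of nodes of $\hat S$ strictly between its ends. The *piece* of a key vertex consists of that vertex and the pieces of its key paths. Every piece is nonempty and connected in $\hat S$.

For a piece $X$, let $c(X)$ be the cost of the key paths it deletes. In $G$, contract the vertices of each component of $\hat S-X$ into one vertex. Let $\mathit{rec}(X)$ be the cost of an MST of the distance network on these contracted vertices. One run of DNH on this graph yields a solution of cost at most
$$c(S)-c(X)+\mathit{rec}(X).\tag{3.1}$$

Uchoa and Werneck [24] repair the Voronoi diagram after each deletion. We carry out their repairs for a whole family of disjoint pieces at once.

1. Compute a diagram with bases $V_S$. Let $Z_X$ be the set of vertices whose base is in $X$.
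2. Contract each piece in $\hat S$. Apply Lemma 2.2 to the resulting tree and the links of the diagram. This gives a forest for each piece.
3. Form the disjoint union of the graphs $G[Z_X]$ and add a source. For every edge $(y,z)$ with $y\in Z_X$ and $z\notin Z_X$, join the source to $y$ at cost $\mathit{vdist}(z)+c(y,z)$, and tag this edge with $\mathit{base}(z)$. Compute a shortest path tree. Each $y\in Z_X$ gets a new distance, and its new base is the tag on the first edge of its path.
4. For each $X$, form the links defined by edges with an endpoint in $Z_X$. Use the new values inside $Z_X$ and the original values elsewhere. Add these links to the forest of $X$, and compute an MST on the components of $\hat S-X$.

**Lemma 3.1.** *For any family of disjoint pieces, this procedure computes all values $\mathit{rec}(X)$ in $O(\sigma m)$ time.*

*Proof.* Fix $X$ and consider the bases $V_S\setminus X$. A vertex outside $Z_X$ keeps its base and distance. From a vertex of $Z_X$, a shortest path to a remaining base stays in $Z_X$ until it first reaches some $z\notin Z_X$, and its remainder has length $\mathit{vdist}(z)$. Step 3 therefore completes a valid diagram for $V_S\setminus X$.

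By Mehlhorn's theorem, applied to the contracted graph, $\mathit{rec}(X)$ is the MST cost of the links of this diagram between different components. Those defined by edges with no endpoint in $Z_X$ are exactly the edges of $\Gamma(X)$ in Step 2, and we may replace them by their minimum spanning forest. Step 4 lists the others.

The sets $Z_X$ are disjoint, so Steps 3 and 4 use each edge of $G$ for at most two pieces. The total work is two shortest path computations on $O(m)$ edges, plus linear time. □

**3.2 Key-Path Exchange.** This move, due to Verhoeven et al. [25], replaces a key path with a shortest path between the two components left by its removal. If $X$ is the piece of the key path, the replacement has length $\mathit{rec}(X)$. Pieces of distinct key paths are disjoint, so one application of Lemma 3.1 finds the best exchange.

**Theorem 3.1.** *Evaluating key-path exchange takes $O(m)$ time for integer costs and $O(m(\log^*n)^2)$ time for real costs.*

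**3.3 Key-Vertex Elimination.** Here we must improve $S$ whenever $\mu(C\setminus\{v\})<c(S)$ for some key vertex $v$. We first run DNH on $C$. If this gives no improvement, then $c(S)=\mu(C)$, and the key paths form an MST $M$ of $D(C)$.

Root $M$ and divide the key vertices by the parity of their depth. Vertices of equal parity are not adjacent in $M$, so their pieces are disjoint. We apply Lemma 3.1 to both families and select the piece that minimizes (3.1).

**Theorem 3.2.** *Evaluating key-vertex elimination takes $O(m)$ time for integer costs and $O(m(\log^*n)^2)$ time for real costs.*

*Proof.* Let $X$ be the piece of $v$. Some MST of $D(C\setminus\{v\})$ contains $M-v$, which costs $c(S)-c(X)$. Its other edges connect the components of $\hat S-X$, so they cost at least $\mathit{rec}(X)$. Thus (3.1) is at most $\mu(C\setminus\{v\})$. The time bound follows from Lemma 3.1. □

## 4 Key-Vertex Insertion

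The neighbor associated with a vertex $v\notin C$ is an MST of $D(C\cup\{v\})$, and its cost is $\mu(C\cup\{v\})$. The standard approach computes the distances from every crucial vertex and then updates an MST for each $v$ (see [8, 15]). Even with (F2), this takes $O(\sigma|T|m)$ time.

We use two procedures, governed by an integer $h$ with $1\le h\le m$. Let $K=9h$. For each $v$, the first procedure either computes $\mu(C\cup\{v\})$ or certifies that $v$ has degree at least $K$ in the new MST. The second builds $O(m/h)$ solutions, the best of which is at least as cheap as every insertion of such high degree.

**4.1 Low Degrees.** We propagate distance labels through $G$, allowing each vertex to keep at most $K$. The difficulty is that a vertex of low degree in its MST may depend on labels that pass through vertices of high degree. Each vertex must therefore keep the labels that remain useful farthest away. Our selection rule resembles the greedy algorithm for phylogenetic diversity [21], and pruned label propagation is familiar from distance oracles [23].

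Let $M$ be an MST of $D(C)$. For $a,a'\in C$, let $b(a,a')$ be the largest edge cost on the path between them in $M$, with $b(a,a)=0$. Every path from $a$ to $a'\neq a$ in $D(C)$ has an edge of cost at least $b(a,a')$. Put $b(a,A)=\min_{a'\in A}b(a,a')$ and $b(a,\emptyset)=\Lambda$, where $\Lambda$ is a symbolic constant larger than any sum of costs. Then
$$b(a,A)\le\max\{b(a,a'),\,b(a',A)\}.\tag{4.1}$$

Each vertex $v$ holds a set of *offers*. An offer is a pair $(a,\delta)$, where $a\in C$ and $\delta$ is the length of a walk from $a$ to $v$. The vertex accepts some of its offers as *labels* $(a_1,\delta_1),\dots,(a_j,\delta_j)$, and is *full* when $j=K$. With $A_i=\{a_1,\dots,a_i\}$, define
$$\mathit{key}_i(a,\delta)=b(a,A_i)-\delta\qquad(0\le i\le j).$$
This is nonincreasing in $i$. The *current key* of an offer is $\mathit{key}_j$. We write $\kappa_i=\mathit{key}_{i-1}(a_i,\delta_i)$ for the key with which the $i$th label was accepted. All of this notation is relative to $v$.

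Initially, each $a\in C$ holds the offer $(a,0)$. We repeat the following steps.

1. Among the offers at vertices that are not full, select one of maximum current key. Stop if there is none, or if its key is not positive.
2. The vertex $u$ holding this offer $(a,\delta)$ accepts it. Every neighbor $v$ of $u$, full or not, receives the offer $(a,\delta+c(u,v))$.

Offers are never removed. Call a vertex *consistent* if $\mathit{key}_{i-1}(x)\le\kappa_i$ for each of its offers $x$ and all $1\le i\le j$. This says that its choices would still be greedy had all its offers been present from the start. In particular, it implies $\kappa_1\ge\dots\ge\kappa_j$.

**Lemma 4.1.** *At a consistent vertex:*

*(a) for every offer $(a,\delta)$ and $1\le i\le j$, some $l\le i$ has $b(a,a_l)=b(a,A_i)$ and $\delta_l\le\delta$;*

*(b) for $i<l$, we have $b(a_i,a_l)\ge\max\{\delta_i,\delta_l\}+\kappa_l$.*

*Proof.* (a) Choose $l\le i$ with $b(a,a_l)=b(a,A_i)$. Since $b(a,a_l)\le b(a,A_{l-1})$, (4.1) gives $b(a_l,A_{l-1})\le b(a,A_{l-1})$. Consistency gives $b(a,A_{l-1})-\delta\le b(a_l,A_{l-1})-\delta_l$. Hence $\delta_l\le\delta$.

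(b) We have $b(a_i,a_l)\ge b(a_l,A_{l-1})=\delta_l+\kappa_l$, which settles the case $\delta_i\le\delta_l$. If $\delta_i>\delta_l$, the inequality $\mathit{key}_{i-1}(a_l,\delta_l)\le\kappa_i$ gives $b(a_l,A_{i-1})<b(a_i,A_{i-1})$. Then (4.1) forces $b(a_i,a_l)\ge b(a_i,A_{i-1})=\delta_i+\kappa_i\ge\delta_i+\kappa_l$. □

**Lemma 4.2.** *All vertices remain consistent, and the keys of successive acceptances never increase.*

*Proof.* We use induction on the acceptances. Suppose $u$ accepts $(a,\delta)$ with key $\kappa$, and no earlier acceptance had a smaller key. By the selection rule, $u$ stays consistent, and all existing offers at vertices that are not full have current key at most $\kappa$.

Consider the new offer $x=(a,\delta+w)$ at a neighbor $v$, where $w=c(u,v)$. We claim that if $\theta\ge\kappa$ and all earlier offers at $v$ have $\mathit{key}_i\le\theta$, then $\mathit{key}_i(x)\le\theta$.

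If this is the first label of $u$, then $\mathit{key}_i(x)\le\Lambda-\delta-w<\kappa$. Otherwise, Lemma 4.1(a) gives an earlier label $(a',\delta')$ of $u$ with $\delta'\le\delta$ and $b(a,a')=\delta+\kappa$. Vertex $v$ already holds $(a',\delta'+w)$. For the set $A_i$ of $v$, (4.1) thus gives
$$b(a,A_i)\le\max\{\delta+\kappa,\ \delta'+w+\theta\}\le\delta+w+\theta,$$
which proves the claim.

Suppose $v$ has $j$ labels. Applying the claim with $\theta=\kappa_{i+1}$ for each $i<j$ shows that $v$ stays consistent. If $v$ is not full, applying it with $i=j$ and $\theta=\kappa$ shows that the current key of $x$ is at most $\kappa$. The next acceptance therefore has key at most $\kappa$. □

When the procedure stops, regard the labels of each $v\notin C$ as a star $L(v)$, with an edge of cost $\delta_i$ to each $a_i$.

**Lemma 4.3.** *Let $v\notin C$. If $v$ is not full, then $\mathrm{mst}(M+L(v))=\mu(C\cup\{v\})$. If $v$ is full, it has degree at least $K$ in every MST of $D(C\cup\{v\})$.*

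*Proof.* For any vertex $u$, let $\theta(u)$ be its value $\kappa_K$ if it is full, and zero otherwise. Say that $(a',\delta')$ *$\theta$-covers* $(a,\delta)$ if $\delta'\le\delta$ and $b(a,a')\le\delta+\theta$. We prove three claims.

*Claim 1: every offer at $u$ is $\theta(u)$-covered by one of the first $K-1$ labels of $u$.* A vertex with an offer has $j\ge1$ labels, because $\mathit{key}_0$ is always positive. Let $i=\min\{j,K-1\}$. Every offer has $\mathit{key}_i\le\theta(u)$, by consistency if $u$ is full and by the stopping rule otherwise. Now apply Lemma 4.1(a).

*Claim 2: $\theta(u)\le\theta(u')+w$ for every edge $(u,u')$ of cost $w$.* We may assume that $u$ is full. It has then sent $K$ offers to $u'$. By Claim 1, two of them, say $(a_i,\delta_i+w)$ and $(a_l,\delta_l+w)$, are $\theta(u')$-covered by the same label. Lemma 4.1(b) and (4.1) give
$$\max\{\delta_i,\delta_l\}+\theta(u)\le b(a_i,a_l)\le\max\{\delta_i,\delta_l\}+w+\theta(u').$$

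*Claim 3: for all $a\in C$ and $u\in V$, some label of $u$ $\theta(u)$-covers $(a,d(a,u))$.* We use induction along a shortest path from $a$. For $u=a$, apply Claim 1 to the initial offer. Suppose the label $(a',\delta')$ proves the claim at $u$, and the path continues to $u'$ by an edge of cost $w$. By Claim 1, the offer $(a',\delta'+w)$ is $\theta(u')$-covered by a label $(a'',\delta'')$ of $u'$. Then $\delta''\le\delta'+w\le d(a,u')$. By (4.1) and Claim 2,
$$b(a,a'')\le\max\{d(a,u)+\theta(u),\ \delta'+w+\theta(u')\}\le d(a,u')+\theta(u').$$

Now suppose that $v$ is not full, so $\theta(v)=0$. By Claim 3, $M+L(v)$ joins $v$ to each $a\in C$ by a path whose edges cost at most $d(v,a)$. Likewise, $M$ joins any $a,a'\in C$ by a path whose edges cost at most $d(a,a')$. Thus adding the edges of $D(C\cup\{v\})$ to $M+L(v)$ does not lower its MST cost, and $\mathrm{mst}(M+L(v))\le\mu(C\cup\{v\})$. The reverse inequality holds because labels are lengths of walks.

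Finally, suppose that $v$ is full, and fix an MST of $D(C\cup\{v\})$. Its path from $v$ to $a_i$ uses only edges of cost at most $d(v,a_i)\le\delta_i$. If the paths to $a_i$ and $a_l$ began with the same edge, we would have $b(a_i,a_l)\le\max\{\delta_i,\delta_l\}$. This contradicts Lemma 4.1(b), since accepted keys are positive. So the $K$ paths begin with different edges. □

**Lemma 4.4.** *The labels can be computed in $O(mK\log n)$ time.*

*Proof.* There are $O(mK)$ offers and at most $nK$ acceptances. We show that each takes $O(\log n)$ time.

Build the binary tree of the merges made by Kruskal's algorithm on $M$, and order $C$ as its leaves. Then $b$ is a nearest common ancestor query, and
$$b(p,s)=\max\{b(p,a),\,b(a,s)\}\qquad\text{for }p\le a\le s.\tag{4.2}$$

Each vertex keeps its offers in a balanced search tree in this order. A subtree whose first offer names $f\in C$ stores $\min\delta$ and $\max(b(f,a)-\delta)$ over its offers, together with offers attaining them. For any $p\le f$, (4.2) gives
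$$\max\,(b(p,a)-\delta)=\max\{\,b(p,f)-\min\delta,\ \ \max\,(b(f,a)-\delta)\,\}.$$
Hence the stored values can be updated in constant time per search-tree node, and we can maximize $b(p,a)-\delta$ over any interval to the right of $p$ in $O(\log n)$ time. Symmetric values handle intervals to the left.

The accepted set $A_j$ of a vertex divides the rest of $C$ into *gaps*. Offers that name a member of $A_j$ have nonpositive keys and can be ignored. Consider the gap between consecutive members $p<s$. Their nearest common ancestor in the merge tree splits it into two intervals. By (4.2), $b(a,A_j)=b(p,a)$ on the left interval and $b(a,A_j)=b(a,s)$ on the right one. Two interval queries therefore find the best offer in the gap. A gap at either end needs one query, and when $j=0$ the best offer is the one with the least $\delta$.

A global heap holds the best offer of every gap of every vertex that is not full. A new offer changes at most one gap, and an acceptance splits one gap in two. When a vertex becomes full, we delete its $O(K)$ entries. □

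**4.2 High Degrees.** Suppose that $v$ has degree at least $K$ in its MST. If the region around $v$ has far fewer than $K$ edges, the corresponding shortest paths must overlap, and $\mu(C\cup\{v\})$ pays for the shared edges repeatedly. We use this surplus to pay for a subtree that serves many candidates $v$ at once.

A *discount* is a triple $(F,U,r)$, where $F$ is a nonempty subtree of $G$, $U\subseteq V$, and $r\ge0$. It defines new costs $c'$:

- edges of $F$ cost zero;
- any other edge $e$ with an endpoint in $U$ costs $\max\{0,c(e)-r\}$;
- the remaining edges keep their costs.

The *price* of the discount is $c(F)+r\cdot\mathrm{vol}(U)$, where $\mathrm{vol}(U)$ is the sum of the degrees in $U$. It is an upper bound on $\sum_e(c(e)-c'(e))$.

To *try* a discount, pick any vertex $f$ of $F$ and run DNH on $C\cup\{f\}$ with costs $c'$, first contracting edges of cost zero. Writing $\mu'$ for $\mu$ under $c'$, we obtain in $O(\sigma m)$ time a solution whose true cost is at most
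$$\mu'(C\cup\{f\})+\text{price}.\tag{4.3}$$
Running a constructive heuristic on perturbed costs is a known technique [17, 19]. Our perturbations are chosen deterministically, and depend only on $G$ and $h$.

*Clusters.* Run Kruskal's algorithm on $G$, obtaining an MST $Y$. The components that appear during the run are *clusters*, and they form a binary tree with root $V$. For a cluster $X\ne V$, let $\rho(X)$ be the cost of the edge that merges it into its parent. The tree $Y[X]$ spans $X$ and has edges of cost at most $\rho(X)$. Every edge of $G$ leaving $X$ costs at least $\rho(X)$.

The *rank* of $X$ is $\lfloor\mathrm{vol}(X)/h\rfloor$. A maximal cluster of rank zero is a *cell*. Cells are disjoint, and each has fewer than $h$ vertices. A cluster of positive rank has at most one child of the same rank, so these clusters divide into maximal paths of equal rank, called *chains*. If a chain has bottom $B$ and top $W$, then $|W\setminus B|\le\mathrm{vol}(W\setminus B)<h$.

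*Groups.* A cell $Z$ with parent $P$ is *loaded* if $c(Y[P])>h\rho(Z)$. We divide the loaded cells into classes by their values of $\rho$. Let $r_1$ be the least such value, and let $r_{i+1}$ be the least one that is at least $2r_i$. Class $i$ contains the loaded cells with $r_i\le\rho(Z)<2r_i$.

Let $Y_i$ be the spanning forest formed by the edges of $Y$ that cost less than $2r_i$. Walk around each tree of $Y_i$, traversing every edge twice, and list its cells of class $i$ in order of first visit. Cut this list greedily into *groups*. A new group starts whenever the next cell would raise the volume of the current group above $h$, or lies more than $hr_i$ along the walk from the group's first cell.

We try the following discounts.

1. For each chain with bottom $B$: $(Y[B],\emptyset,0)$.
2. For each chain with bottom $B$ and top $W\ne V$: $(Y[W],\,W\setminus B,\,\rho(W))$.
3. For each cell $Z$ whose parent is the bottom of a chain: $(Y[Z],Z,\rho(Z))$.
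4. For each group of class $i$: $(F,U,r_i)$. Here $U$ is the union of its cells, and $F$ consists of their trees $Y[Z]$ and the part of the walk between the first visits to its first and last cells.

**Lemma 4.5.** *There are $O(m/h)$ discounts, and they can be listed in $O(m\log n+m^2/h)$ time.*

*Proof.* Define the *excess* of a cluster as its rank minus the sum of the ranks of its children. Excesses are nonnegative integers, and they sum to the rank of $V$, which is at most $2m/h$.

The bottom of a chain has positive excess or two children of positive rank. Clusters of the second kind are the branching nodes of the tree of positive-rank clusters. They are fewer than the leaves of that tree, all of which have positive excess. So there are at most $4m/h$ chains, and each accounts for at most four discounts of types 1–3.

Let $J$ be a tree of $Y_i$ that contains cells of class $i$, and let $x$ be their total volume. The volume rule starts at most $2x/h$ new groups in $J$, and the distance rule at most $2c(J)/(hr_i)$. Moreover, $J$ contains $Y[P]$ for the parent $P$ of any of these cells, so $c(J)>hr_i$. Including its first group, $J$ thus has at most
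$$\frac{2x}{h}+\frac{3c(J)}{hr_i}$$
groups.

Over all $i$ and $J$, the first terms sum to at most $4m/h$, since cells are disjoint. An edge $e$ belongs to $Y_i$ only if $c(e)/r_i<2$, and the $r_i$ at least double, so these ratios sum to less than 4 for each edge. The second terms therefore sum to at most $12n/h$.

Kruskal's algorithm and the division into classes take $O(m\log n)$ time. Each class takes $O(n)$ further time and contains at least one group. Each discount can be written down in $O(m)$ time. □

**Lemma 4.6.** *If $v\notin C$ has degree at least $K=9h$ in an MST of $D(C\cup\{v\})$, some discount yields a solution of cost at most $\mu(C\cup\{v\})$.*

*Proof.* Fix such an MST. For each of its edges at $v$, fix a corresponding shortest path in $G$, and call these paths *spokes*. There are at least $9h$ spokes, and they end at distinct vertices.

Replacing $v$ by $f$ in the MST gives a connected spanning multigraph on $C\cup\{f\}$, and no distance increases under $c'$. By (4.3), it suffices to find a discount under which the edges that replace the spokes save at least its price in total.

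When $v$ lies in $F$, its new distance to $f$ is zero. In that case, every spoke that contains an edge of cost at least $r$ with an endpoint in $U$ saves at least $r$.

If $\{v\}$ has positive rank, it is the bottom of a chain. Its type 1 discount has $f=v$ and price zero, and we are done. Otherwise $v$ lies in a cell $Z$, with parent $P$. More than $8h$ spokes end outside $Z$, and each of them leaves $Z$ by an edge of cost at least $\rho(Z)$. We distinguish three cases.

*Case 1: $Z$ is loaded.* Take the discount of its group, of class $i$. The part of the walk costs at most $hr_i$. The trees of the cells have at most $h$ edges in total, each cheaper than $2r_i$. Since $\mathrm{vol}(U)\le h$, the price is at most $4hr_i$. The spokes save at least $8hr_i$.

*Case 2: $P$ is the bottom of a chain.* The type 3 discount of $Z$ has price at most $2h\rho(Z)$. The spokes save at least $8h\rho(Z)$.

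*Case 3: neither holds.* Let $B$ and $W$ be the bottom and top of the chain containing $P$. Then $B$ is contained in the sibling of $Z$, so $Z\subseteq W\setminus B$. Since $Z$ is not loaded,
$$c(Y[B])\le c(Y[P])\le h\rho(Z).\tag{4.4}$$

Suppose first that at least $4h$ spokes avoid $B$. More than $3h$ of them end outside $W$, so $W\ne V$. Each of these leaves $W$ by an edge that has an endpoint in $W\setminus B$ and costs at least $\rho(W)$. Under the type 2 discount, the spokes therefore save at least $3h\rho(W)$. By (4.4) and $\rho(Z)\le\rho(W)$, the price is at most
$$c(Y[B])+|W\setminus B|\,\rho(W)+\mathrm{vol}(W\setminus B)\,\rho(W)\le3h\rho(W).$$

Suppose instead that fewer than $4h$ spokes avoid $B$, so that more than $5h$ meet it. Take the type 1 discount, under which all of $B$ is at distance zero from $f$. If the spoke to $a$ meets $B$, the new distance from $f$ to $a$ is at most $d(v,a)-d(v,B)$. For any other spoke, it is at most $d(v,a)+d(v,B)$. The net saving is thus at least $h\,d(v,B)$. A path from $v$ to $B$ must leave $Z$, so $d(v,B)\ge\rho(Z)$. By (4.4), the saving covers the price $c(Y[B])$. □

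**4.3 The Complete Algorithm.** We compute the labels and apply Lemma 2.1 to $M$ and the stars of all vertices $v\notin C$ that are not full. If there are any, we take the best such $v$ and run DNH on $C\cup\{v\}$. We then try every discount and return the cheapest solution found.

**Theorem 4.1.** *A solution of cost at most $\min_{v\notin C}\mu(C\cup\{v\})$ can be found in $O(m^{3/2}\sqrt{\log n})$ time for integer costs, and in $O(m^{3/2}\sqrt{\log n}\,\log^*n)$ time for real costs. Key-vertex insertion can be evaluated within the same bounds.*

*Proof.* By Lemma 4.3, the costs computed for vertices that are not full are exact, and every full vertex outside $C$ satisfies the hypothesis of Lemma 4.6. This proves the cost bound. If the solution returned is not cheaper than $S$, then no neighbor is.

By Lemmas 2.1, 4.4, and 4.5, the total time is $O(mh\log n+\sigma m^2/h)$. Take $h=\min\{m,\lceil\sqrt{\sigma m/\log n}\,\rceil\}$. □

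If (F1) and (F2) are replaced by the textbook algorithms of Kruskal and Dijkstra, the choice $h=\lceil\sqrt m\,\rceil$ still gives $O(m^{3/2}\log n)$ time for real costs.

## 5 Hardness

We now relate the exponent $3/2$ to a shortest path problem. An evaluation algorithm may return any improving solution, so the reduction must make $S$ globally optimal on negative instances.

Let $H$ be a connected undirected graph with $m$ edges and positive integer costs. Given $q\ge4$ pairs $(s_i,t_i)$ and a positive integer $\Delta$, the *pair distance problem* asks whether $d_H(s_i,t_i)<\Delta$ for some $i$.

Put $\gamma=4\Delta(q-2)$ and $\beta=\gamma+4\Delta$. Add to $H$ terminals $a_1,\dots,a_q$, nonterminal *centers* $v_1,\dots,v_q$, and the following edges:

- $(v_i,a_j)$ of cost $\gamma$, for all $j\ne i$;
- $(v_i,s_i)$ of cost $2\Delta$ and $(t_i,a_i)$ of cost $\gamma+\Delta$, for all $i$;
- $(a_i,a_{i+1})$ of cost $\beta$, for all $i<q$.

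Let $S$ be the path $a_1,\dots,a_q$. It costs $(q-1)\beta=q\gamma+4\Delta$.

**Lemma 5.1.** *If $d_H(s_i,t_i)<\Delta$ for some $i$, then inserting $v_i$ improves $S$. Otherwise $S$ is optimal.*

*Proof.* In the first case, the star at $v_i$ in the distance network costs at most
$$(q-1)\gamma+2\Delta+d_H(s_i,t_i)+(\gamma+\Delta)<c(S).$$

In the second case, split an optimal solution at its terminals into subtrees whose leaves are exactly their terminals. If these subtrees have $j_1,j_2,\dots$ terminals, then $\sum_l(j_l-1)=q-1$. It suffices to show that a subtree with $j$ terminals costs at least $(j-1)\beta$.

This is clear for a single edge of $S$. In any other subtree, each terminal has its own edge of cost at least $\gamma$. If $j<q$, we are done, because $j\gamma-(j-1)\beta=\gamma-4\Delta(j-1)\ge0$.

If $j=q$, we must find a further cost of $4\Delta$ beyond $q\gamma$. The nonterminals of the subtree induce a connected subtree, and there are three possibilities.

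- It has no center. Then every $a_i$ is attached to $t_i$, at a further cost of $q\Delta\ge4\Delta$.
- It has at least two centers. Then each uses its edge of cost $2\Delta$.
- It has exactly one center $v_i$. Then $a_i$ is attached to $t_i$, and the subtree contains $(v_i,s_i)$ and a path from $s_i$ to $t_i$ in $H$. The further cost is at least $\Delta+2\Delta+\Delta$. □

The new graph has $O(m+q^2)$ edges, so one evaluation on $O(m)$ edges decides about $\sqrt m$ pairs.

**Theorem 5.1.** *Let $0<\varepsilon\le1/2$. Suppose key-vertex insertion can be evaluated in $O(m^{3/2-\varepsilon})$ time for polynomially bounded integer costs. Then, for every fixed $k$, a directed $k$-cycle in a graph with $m$ arcs can be detected in $O(m^{2-\varepsilon}\log m)$ time.*

*Proof.* Color-coding [2] gives $O(\log m)$ colorings such that any $k$-cycle receives the colors $1,\dots,k$ in order under one of them. For each coloring, arrange the color classes as layers and append a copy of the first layer. Keep the arcs from each layer to the next as undirected edges of unit cost. To make the graph connected, join a new vertex to all others at cost $k+1$.

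A vertex of the first layer is at distance less than $k+1$ from its copy exactly when it lies on a $k$-cycle colored in order. There are $O(m)$ such pairs. By Lemma 5.1, $O(\sqrt m)$ evaluations decide whether any of them is this close. □

The conclusion of Theorem 5.1 would refute the $k$-Cycle Hypothesis [3], which asserts that no exponent below 2 works for all fixed $k$. Other hypotheses of this kind have recently been refuted [1], and we claim only the implication. The upper bounds of Sections 2–4 use no such hypothesis.
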